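# Sample size versus storage in subsampled first-order methods for finite-sum minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study methods for nonconvex finite sums that differentiate each uniformly drawn subsample at one point only, form their iterates by linear combinations, and store at most $R$ vectors. Function values are free. With uniform sampling, the inexact restoration trust-region method SIRTR is such a method, with $R=2$. Suppose that the $N$ terms have $L$-Lipschitz gradients with variance at most $V$, and that the initial optimality gap is at most $D$. Let $S=\min\{N,V/\epsilon^2\}$. For small $\epsilon$ and unrestricted dimension, we prove that reaching an $\epsilon$-stationary point requires
$$\Omega\Big(S+\min\big\{S,\sqrt{N(1+S/R)}\big\}\,LD\,\epsilon^{-2}\Big)$$
component gradients in expectation in the worst case. We give an algorithm that knows $L$ and $V$ and attains this bound within a factor $O(\sqrt{\log N})$, and within a constant when $R\le S/\log N$. Thus the sample size suggested by the analysis of SIRTR is optimal in this class when storage is bounded. With enough storage, the factor $N^{2/3}$ known for SAGA drops to $\sqrt{N\log N}$.

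**Keywords:** finite-sum minimization, subsampling, trust-region methods, limited storage, worst-case complexity.

**AMS subject classifications:** 65K05, 90C26, 68Q25.

## 1. Introduction

Our subject is the cost of finding a point with $\|\nabla f_N(x)\|\le\epsilon$, where
$$f_N(x)=\frac1N\sum_{i=1}^N\phi_i(x),\qquad x\in\mathbb R^n,$$
and the terms $\phi_i$ are smooth and possibly nonconvex.

For this problem Bellavia, Krejić, Morini and Rebegoldi [4] introduced SIRTR, a stochastic trust-region method with inexact restoration. They bound its expected number of iterations by $O(\epsilon^{-2})$, with a constant that depends on the infeasibility measure. They also note that their accuracy requirements are met by samples of order $V/\delta_k^2$, capped at $N$, where $\delta_k$ is the radius and $V$ bounds the variance of the gradients. The critical radius in their analysis has order $\epsilon$, which gives the sample size
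$$S=\min\{N,V/\epsilon^2\}.\tag{1.1}$$
We ask how far this sample size can be reduced.

One known remedy is to differentiate the same sample at two points. SPIDER [8] and PAGE [10] do so and replace $S$ by $\sqrt S$. Matching lower bounds are known for expectations [1] and for finite sums [8, 14] under mean-squared smoothness. Peng, Tang and Jia [12] recently proved the bound $\Omega(N+\sqrt N\epsilon^{-2})$ for individually smooth terms and arbitrary randomized algorithms. All these bounds apply to SPIDER, so they cannot show that the larger size (1.1) is needed. The $\epsilon^{-4}$ bound of [1] concerns samples on which no smoothness is imposed.

A second remedy keeps the sampling of SIRTR, in which a random subsample is differentiated once, and remembers old gradients. This is the approach of SAGA [6]. To our knowledge, the best bound of this kind is $O(N+N^{2/3}\epsilon^{-2})$, obtained with a table of $N$ gradients [13].

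We determine how much the second remedy can achieve with a given amount of storage, for methods based on linear combinations. Related restrictions have been studied in other settings: hidden indices in convex finite sums [2], bounded memory in convex optimization [11], and bounded memory in distribution testing [7].

Section 2 defines the class of methods and states the result. Section 3 presents the algorithm and its analysis. Section 4 constructs the worst-case examples.

## 2. Subsampled methods with limited storage

The norm is Euclidean and the starting point is $0$. The letters $c$ and $C$ denote positive absolute constants, whose values may change between occurrences.

**Assumption 2.1.** Each $\nabla\phi_i$ is $L$-Lipschitz continuous, $f_N(0)-\inf f_N\le D$, and
$$\frac1N\sum_{i=1}^N\|\nabla\phi_i(x)-\nabla f_N(x)\|^2\le V\qquad\text{for all }x.$$

**Definition 2.2.** An *$R$-vector method* maintains a subspace $U\subseteq\mathbb R^n$ with $\dim U\le R$, initially $U=\{0\}$. It performs an infinite sequence of *rounds* of the following form.

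1. The method chooses a point $x\in U$ and a sample size between $1$ and $N$.
2. A subset of $\{1,\dots,N\}$ of that size is drawn uniformly, independently of the past.
3. The pairs $(i,\nabla\phi_i(x))$, for $i$ in the subset, are presented in uniformly random order. After each pair, the method replaces $U$ by a subspace of $U+\operatorname{span}\{\nabla\phi_i(x)\}$. It keeps $x$ in $U$ until the last pair is presented.

The choices may be random and may depend on the whole past and on the functions $\phi_i$ themselves. They may not depend on indices not yet presented. The *cost* $\mathcal C_\epsilon$ is the number of gradients presented until $U$ first contains a point with $\|\nabla f_N\|\le\epsilon$.

The subspace $U$ is the span of the vectors in memory. Scalars are not counted, so exact function values, merit functions and acceptance tests are all free. With uniformly drawn gradient samples, SIRTR is a 2-vector method: it stores the iterate and a running sum of gradients. This remains true for any rule that updates the radius, the penalty parameter and the sample sizes without looking ahead. Momentum methods have bounded $R$, and SAGA has $R=N+O(1)$.

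Methods that choose their indices, such as SPIDER, are outside the class. So are methods with coordinatewise scaling, such as ADAM.

### 2.1. Our contribution

Let $S$ be as in (1.1), and let $\Lambda=\log_2(2+S/\sqrt N)$.

**Theorem 2.3.** *There are absolute constants $c,C>0$ such that the following holds whenever $N,R\ge2$ and $\epsilon^2\le c\min\{V,LD\}$.*

*i) There is a problem satisfying Assumption 2.1, in a dimension depending on the parameters, on which every $R$-vector method has*
$$\mathbb E[\mathcal C_\epsilon]\ge c\Big(S+\min\big\{S,\sqrt{N(1+S/R)}\big\}\frac{LD}{\epsilon^2}\Big).$$

*ii) Algorithm 3.1 is an $R$-vector method, and on every problem satisfying Assumption 2.1 it has*
$$\mathbb E[\mathcal C_\epsilon]\le C\Big(S+\min\big\{S,\sqrt{N(\Lambda+S/R)}\big\}\frac{LD}{\epsilon^2}\Big).$$

The two bounds differ by a factor $O(\sqrt\Lambda)$ at most. The coefficient of $LD/\epsilon^2$ plays the role of a sample size per iteration. Its optimal order is as follows.

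| Regime | Optimal sample size per iteration |
|---|---|
| $R$ bounded | $S$ |
| $S\le\sqrt N$, any $R$ | $S$ |
| $N/S\le R\le S/\Lambda$ | $\sqrt{NS/R}$ |
| $S\ge\sqrt N$ and $R\ge S/\Lambda$ | between $\sqrt N$ and $\sqrt{N\Lambda}$ |

By the first row, no change to the acceptance test or the sample size rule of SIRTR can bring its worst-case cost below order $S\,LD/\epsilon^2$.

When $S=N$, the third row reads $N/\sqrt R$. Hence order $N^{2/3}$ stored vectors are necessary and sufficient for the rate of SAGA, and order $N/\log N$ vectors give $\sqrt{N\log N}$. Matching the rate $\sqrt N$ of SPIDER would require order $N$ vectors.

## 3. The algorithm

The algorithm minimizes a linear model over a ball of fixed radius. It estimates gradient differences from indices that happen to be drawn twice. These differences are combined over dyadic time windows, in the spirit of multilevel Monte Carlo [9] and nested variance reduction [15]. The normalized steps and periodic restarts follow [8].

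Set
$$\delta=\frac{\epsilon}{2L},\qquad S_0=\min\{N,\lceil256V/\epsilon^2\rceil\},\qquad B=800\sqrt{N(\Lambda+S_0/R)}.$$
Note that $S_0\le257S$. The iterations are grouped in *epochs* of length $m=2^J$, the largest power of two not exceeding $\max\{1,S_0/B\}$. Within an epoch we write $x_0,\dots,x_m$ for the iterates and put $x_s=x_0$ for $s<0$. Let $\hat g$ be the average gradient of a round of size $S_0$ at $x_0$.

If $m=1$, we use $g_0=\hat g$. Suppose now that $m\ge2$, and put
$$p=\frac BN,\qquad q_a=\min\Big\{p,\frac{R}{32N\sqrt{ma}}\Big\}\quad(1\le a\le2m).$$
From $mB\le S_0\le N$ we get
$$p\le1/m,\qquad J\le\Lambda,\qquad m\le\sqrt R/800.\tag{3.1}$$

**The table.** Take independent variables $u_{i,s,l}$, uniform on $[0,1]$, for $1\le i\le N$, $-2m+2\le s\le m-2$ and $l\ge1$. The entry $(i,s,l)$ is *alive at time $t$* if
$$1\le t-s\le2m\quad\text{and}\quad u_{i,s,l}\le2^{-l}q_{t-s}.$$
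While it is alive, the entry holds $\nabla\phi_i(x_s)$. Since $q_a$ is nonincreasing, a discarded entry is never needed again.

The *plan* lists, for each $(s,l)$, the values $u_{i,s,l}\le2^{-l}q_1$ without their indices $i$. It is almost surely finite. Given the plan, the indices belonging to each list form a uniform subset in uniform order, so one round at $x_s$ supplies them. The plan is *admissible* if fewer than $R/2$ entries are alive at every time $t<m$.

**The estimates.** For $1\le t<m$, let $I_t$ contain each index independently with probability $p$. This is a round of binomial size. Define
$$l(i,s,t)=1+\#\{t':\ \max\{s,0\}<t'<t,\ i\in I_{t'}\}.$$
For $1\le t-s\le 2m$, and with $l=l(i,s,t)$ inside the sum, set
$$d_{s,t}=\frac1{Np}\sum_{i\in I_t}\frac{\mathbb 1\{(i,s,l)\text{ alive at time }t\}}{2^{-l}q_{t-s}}\big(\nabla\phi_i(x_t)-\nabla\phi_i(x_s)\big).$$
Put $d_{s,t}=0$ for $t\le0$. The labels $l$ ensure that each variable $u_{i,s,l}$ is consulted at most once. This keeps $d_{s,t}$ conditionally unbiased although $x_t$ depends on the table.

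For $0\le k<m$ and $0\le j\le J$, the window $\mathcal W_j=\{k-2^{j+1}+2,\dots,k-2^j+1\}$ has $2^j$ elements. We set
$$g_k=\hat g+\sum_{j=0}^{J-1}2^{-2j-1}\sum_{t\in\mathcal W_j}\ \sum_{s\in\mathcal W_{j+1}}d_{s,t}.\tag{3.2}$$

> **Algorithm 3.1.** Given $L,V,\epsilon,N,R$, set $x_0=0$.
>
> 1. If $m\ge2$, draw plans until one is admissible.
> 2. Compute $\hat g$ and use it to initialize accumulators for $g_0,\dots,g_{m-1}$.
> 3. For $t=-2m+2,\dots,m-1$:
>    - If $t\ge1$, perform the round $I_t$ at $x_t$. Add the contributions of each gradient to the accumulators according to (3.2).
>    - Discard the entries not alive at time $t+1$. If $t\le m-2$, perform the planned rounds at $x_t$ and store their gradients.
>    - If $t\ge0$, set $x_{t+1}=x_t-\delta g_t/\|g_t\|$, or $x_{t+1}=x_t$ if $g_t=0$.
> 4. Clear the table, set $x_0=x_m$, and go to Step 1.

Empty rounds are skipped. Drawing a plan requires no gradients.

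### 3.1. On the storage and the sequence $\{g_k\}$

**Lemma 3.2.** *If $m\ge2$, a plan is admissible with probability at least $1/2$. For every $m$, Algorithm 3.1 is an $R$-vector method, and an epoch uses at most $9S_0$ gradients in expectation.*

*Proof.* If $m=1$, two vectors and $S_0$ gradients suffice. Let $m\ge2$. The number $A_t$ of entries alive at time $t$ is a sum of independent Bernoulli variables, with mean at most $N\sum_{a\le2m}q_a\le3R/32$. Hence
$$\mathbb P(A_t\ge R/2)\le2^{-R/2}\,\mathbb E[2^{A_t}]\le2^{-R/2}e^{3R/32}\le e^{-R/4}.$$
There are fewer than $3m$ times to consider, and $3me^{-R/4}\le1/2$ by (3.1).

The table, the accumulators and the iterate occupy at most $R/2+m+1\le R$ vectors. Without conditioning on admissibility, Step 3 uses at most $4mB\le4S_0$ gradients in expectation. Conditioning at most doubles this bound. $\square$

**Lemma 3.3.** *Let Assumption 2.1 hold. Conditionally on the previous epochs,*
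$$\mathbb E\|g_k-\nabla f_N(x_k)\|^2\le\epsilon^2/64,\qquad0\le k<m.$$

*Proof.* The mean squared error of $\hat g$ is at most $\epsilon^2/256$, which settles the case $m=1$. For $m\ge2$, Lemma 3.2 shows that it suffices to prove the bound $\epsilon^2/128$ for an unconditioned plan.

Let $\mathcal F_t$ be generated by $\hat g$, the sets $I_1,\dots,I_t$, and the variables $u_{i,s,l(i,s,t')}$ with $s<t'\le t$ and $i\in I_{t'}$. The iterates up to $x_t$ and the labels $l(i,s,t)$ are $\mathcal F_{t-1}$-measurable. The variables carrying these labels have not been consulted before time $t$. Given $\mathcal F_{t-1}$, they are therefore uniform and independent of each other and of $I_t$. It follows that
$$\mathbb E[d_{s,t}\mid\mathcal F_{t-1}]=\nabla f_N(x_t)-\nabla f_N(x_s).$$

We have $\mathcal W_0=\{k\}$, and all elements of $\mathcal W_J$ are nonpositive. If each $d_{s,t}$ is replaced by the exact difference, the sum in (3.2) telescopes to $\nabla f_N(x_k)-\nabla f_N(x_0)$. So the error of $g_k$ is the error of $\hat g$ plus a sum of martingale differences, one for each $t\ge1$.

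Fix $t\ge1$ in $\mathcal W_j$, with $j<J$, and let $h=2^{j+1}\le m$. Write
$$\sum_{s\in\mathcal W_{j+1}}d_{s,t}=\frac1{Np}\sum_{i=1}^N\mathbb 1\{i\in I_t\}X_i,$$
where $X_i$ is the sum over $s$ of the weighted differences of $\nabla\phi_i$. Here $t-s\le2h$, so each gradient difference has norm at most $2hL\delta$. Adding the squared mean and the variance of $X_i$ gives
$$\mathbb E\big[\|X_i\|^2\mid\mathcal F_{t-1}\big]\le4h^2L^2\delta^2\Big(h^2+\sum_{s\in\mathcal W_{j+1}}\frac{2^{l(i,s,t)}}{q_{2h}}\Big).$$
By (3.1), $\mathbb E[2^{l(i,s,t)}]\le2(1+p)^m\le6$ and $h\le1/q_{2h}$. Thus $\mathbb E\|X_i\|^2\le28h^3L^2\delta^2/q_{2h}$.

The terms with different $i$ are conditionally independent. Hence the expected conditional variance of $\sum_sd_{s,t}$ is at most $28h^3L^2\delta^2/(Bq_{2h})$. This sum has weight $2/h^2$ in (3.2), and $\mathcal W_j$ has $h/2$ elements. So level $j$ contributes at most $56L^2\delta^2/(Bq_{2h})$ to the mean squared error.

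Finally, $1/q_{2h}\le N/B+32N\sqrt{2mh}/R$, and the sum of $\sqrt{2mh}$ over $h=2,4,\dots,m$ is at most $5m$. All levels together contribute at most
$$14\epsilon^2\Big(\frac{NJ}{B^2}+\frac{160Nm}{BR}\Big)\le\frac{2240\,\epsilon^2N}{B^2}\Big(\Lambda+\frac{S_0}R\Big)\le\frac{\epsilon^2}{256}.\qquad\square$$

### 3.2. Complexity analysis

*Proof of Theorem 2.3 ii).* Lipschitz continuity of $\nabla f_N$ gives
$$f_N(x_k)-f_N(x_{k+1})\ge\delta\|\nabla f_N(x_k)\|-2\delta\|g_k-\nabla f_N(x_k)\|-L\delta^2/2.$$
By Lemma 3.3, the conditional expected decrease over an epoch is at least
$$\delta\,\mathbb E\sum_{k<m}\|\nabla f_N(x_k)\|-m\delta\epsilon/2.$$

Call an epoch *active* if no iterate up to and including its starting point is $\epsilon$-stationary. This is known when the epoch begins. Let $A$ count the active epochs among the first $h$. In all of them except possibly the last, every iterate has gradient norm above $\epsilon$. Summing over these epochs gives
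$$D\ge m\delta\epsilon\,(\mathbb E[A]-1)-m\delta\epsilon\,\mathbb E[A]/2.$$
Hence $\mathbb E[A]\le2+4LD/(m\epsilon^2)$. Letting $h\to\infty$ and using Lemma 3.2, we obtain
$$\mathbb E[\mathcal C_\epsilon]\le18S_0+36\,\frac{S_0}m\,\frac{LD}{\epsilon^2}.$$
The claim follows from $S_0/m\le\min\{S_0,2B\}$ and $S_0\le257S$. $\square$

## 4. Worst-case examples

As in [5], we build a chain whose links must be passed in order. As in [1], noise makes each link expensive. In our chain, passing a link requires a vector that is well correlated with a certain direction, which we call a *key*. We work with $\epsilon=1/2$ and rescale in Section 4.4.

### 4.1. A chain of keys

Fix two smooth auxiliary maps.

- Let $\Gamma=\sin^2\vartheta$, where $\vartheta=0$ on $(-\infty,1]$, $\vartheta=\pi/2$ on $[2,\infty)$, and $0\le\vartheta'\le2$. Then $|\Gamma'|\le2$ and $(\Gamma')^2\le16\Gamma(1-\Gamma)$.
- Let $\rho(y)=\chi(\|y\|)y$, where $0\le\chi\le1$, $\chi=1$ on $[0,12]$, $\chi=0$ on $[48,\infty)$, and $|(u\chi(u))'|\le1$. Then $\rho$ is 1-Lipschitz and $\|\rho\|\le24$. Its second derivative is bounded independently of the dimension.

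Let $T\ge1$, let $Q$ be a power of two, and put $\ell_s=\gcd(s,Q)^{3/4}$. Counting the multiples of each power of two gives
$$\sum_{s\le T}\ell_s\le7T,\qquad\sum_{s\le Q}\ell_s^2\le4Q^{3/2}.\tag{4.1}$$

The variable is $x=(y,z)$ with $z\in\mathbb R^T$. The $y$-space has an orthonormal basis consisting of the keys $v_1,\dots,v_T$ and of noise vectors specified later. Define
$$\gamma_t=\Gamma(z_t/\ell_t),\qquad c_t=(1-\gamma_t)\prod_{s<t}\gamma_s,$$
$$H_t=7\langle v_t,\rho(y)\rangle+2\Gamma(\langle v_t,\rho(y)\rangle)\sin z_t.$$
We put $\gamma_s=0$ for $s>T$. The symbol $\partial_u$ denotes the derivative in direction $u$.

**Lemma 4.1.** *Let $w_j=(1-\gamma_j)\prod_{i<j}\gamma_i$, where $i,j$ range over a finite index set on which $\ell_j\ge\ell$. Then $w_j\ge0$, $\sum_jw_j\le1$, and*
$$\sum_j|\partial_uw_j|\le C\|u\|/\ell,\qquad\sum_j|\partial_u^2w_j|\le C\|u\|^2/\ell^2.$$

*Proof.* In independent trials with success probabilities $\gamma_j$, the number $w_j$ is the probability that the first failure occurs at $j$. This gives the first two claims.

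For the other two, it suffices to bound the derivatives of $G=\sum_jh_jw_j$ for arbitrary constants $|h_j|\le1$. As a function of the $\gamma_j$, $G$ is multilinear, and its partial derivatives satisfy
$$|G_j|\le2\prod_{k<j}\gamma_k,\qquad|G_{ij}|\le2\prod_{k<j,\ k\ne i}\gamma_k\quad(i<j).$$
Consequently
$$\sum_jG_j^2\gamma_j(1-\gamma_j)\le4,\qquad\sum_{i<j}G_{ij}^2\gamma_i(1-\gamma_i)\gamma_j(1-\gamma_j)\le4.$$
Indeed, each term of the second sum is at most four times the probability that the first two failures occur at $i$ and $j$. We also have $(\gamma_j')^2\le16\gamma_j(1-\gamma_j)/\ell^2$ and $|\gamma_j''|\le C/\ell^2$. The chain rule and the Cauchy–Schwarz inequality complete the proof. $\square$

The functions $H_t$ and their first two derivatives are uniformly bounded. By Lemma 4.1, the gradient and Hessian of $\sum_tc_tH_t$ are bounded by an absolute constant $C_0$. Define $P_t$ by
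$$P_t(0)=0,\qquad P_t'(u)=\Gamma(1+|u|)\big(1-\Gamma(u+1-2\ell_t)\big).$$
Then $P_t'\ge0$, $P_t'(0)=0$ and $P_t\le3\ell_t$. Moreover, $P_t'=1$ on $(-\infty,-1]\cup[1,2\ell_t]$. We set
$$F(x)=\tfrac12\|y\|^2-(C_0+2)\sum_{t=1}^TP_t(z_t)-\sum_{t=1}^Tc_tH_t.$$

**Lemma 4.2.** *We have $\|\nabla^2F\|\le C$, $F(0)=0$ and $F(x)\ge\frac12\|y\|^2-CT$. If $z_T=0$, then $\|\nabla F(x)\|>1$.*

*Proof.* The first three claims follow from the bounds above and (4.1).

Suppose that $z_T=0$ and $\|\nabla F(x)\|\le1$. No index $s$ has $P_s'(z_s)=1$, since that would give $\partial F/\partial z_s\le-2$. So every $s$ satisfies $|z_s|<1$ or $z_s>2\ell_s$. Let $t$ be the first index with $|z_t|<1$. Near $x$ we have $c_t=1$, and all other weights vanish. Therefore
$$\nabla_yF=y-\mu\,\rho'(y)^\top v_t\quad\text{for some }\mu\in[3,11].$$
This gives $\|y\|\le12$, so $\rho(y)=y$ and $\rho'(y)$ is the identity. Then $\langle v_t,y\rangle\ge\mu-1\ge2$. It follows that $\partial F/\partial z_t\le-2\cos z_t<-1$, a contradiction. $\square$

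Both examples below have the form $\phi_i=F+\nu_i$, with three properties:

- $\nu_i$ depends on $z$ only through the $\gamma_s$;
- $\nabla_y\nu_i$ is a multiple of $y$ plus a combination of noise vectors;
- $\|\nabla f_N-\nabla F\|\le1/2$.

We divide the rounds of a method into *stages*. The first round belongs to stage 1. After a round of stage $t\le T$, the next round belongs to stage $t$ if its point satisfies $\langle v_t,\rho(y)\rangle\le1$, and to stage $t+1$ otherwise. Let $\tau_t\ge1$ be the number of gradients presented in stage $t$.

**Lemma 4.3.** *Up to the end of stage $t\le T$, every vector in $U$ has $z_s=0$ for $s\ge t$ and is orthogonal to $v_s$ for $s>t$. The gradients of stage $t$ satisfy*
$$\nabla_y\phi_i\in-7\chi(\|y\|)c_tv_t+\nabla_y\nu_i+\operatorname{span}\{y,v_1,\dots,v_{t-1}\}.\tag{4.2}$$
*When stage $t$ ends, $U$ contains a point with*
$$\langle v_t,y\rangle>\|y\|/24.\tag{4.3}$$
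*Finally, $\mathcal C_{1/2}\ge\tau_1+\dots+\tau_T$.*

*Proof.* We use induction over the rounds. Every round of stage $t$ has $\langle v_t,\rho(y)\rangle\le1$. For the first round of the stage, this holds because $y$ is orthogonal to $v_t$.

At the point of such a round, $\gamma_s$ vanishes locally for $s\ge t$, and $c_s$ vanishes locally for $s>t$. Both $\Gamma$ and $\Gamma'$ vanish at $\langle v_t,\rho(y)\rangle$, and $P_s'(0)=0$. Hence $\partial\phi_i/\partial z_s=0$ for $s\ge t$. Formula (4.2) follows because $\rho'(y)^\top v-\chi(\|y\|)v$ is a multiple of $y$ for every $v$. This completes the induction.

Inequality (4.3) follows from $\|\rho\|\le24$. The last claim follows from Lemma 4.2. $\square$

In proving lower bounds we may therefore assume that all $\mathbb E[\tau_t]$ are finite.

### 4.2. Limited storage

Take $Q=1$ and noise vectors $a_i$, $b_{i,t}$, for $i\le N$ and $t\le T$. Given $\sigma>0$ and $R\le N$, set
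$$\nu_i=\sigma\langle a_i,y\rangle-r\sum_{t=1}^Tc_t\langle b_{i,t},\rho(y)\rangle,\qquad r=\sigma\sqrt{R/N}.\tag{4.4}$$
Two gradients of the same term can be combined to cancel $a_i$, but this leaves only the noisy key $7v_t+rb_{i,t}$. The difficulty is that a stored vector may mix many terms, and the method may cancel them one at a time. The next lemma controls all such strategies. Its proof erases the indices that will be drawn later, an idea suggested by the area theorem for erasure codes [3].

Let $a_1,b_1,\dots,a_N,b_N$ be orthonormal, and let $e=\sum_ib_i$. For a subspace $E$ of their span, let $\mathcal J(E)$ be the squared norm of the projection of $e$ onto $E$.

**Lemma 4.4.** *Let $i_1,\dots,i_K$ be independent and uniform in $\{1,\dots,N\}$, with $1\le K\le N/14$. Let $E_0,\dots,E_K$ be random subspaces of dimension at most $R$, with $E_k$ independent of $(i_{k+1},\dots,i_K)$. Suppose that $E_0\subseteq\operatorname{span}\{a_1,\dots,a_N\}$ and*
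$$E_k\subseteq E_{k-1}+\operatorname{span}\{a_{i_k}+\lambda_kb_{i_k}\},\qquad|\lambda_k|\le\eta.$$
*Then $\mathbb E[\mathcal J(E_K)]\le11K(\eta^2+R/N)$.*

*Proof.* Let $\Pi_i$ be the orthogonal projector onto $\operatorname{span}\{a_i,b_i\}$. For a set $H$ of indices, let $E^H$ be the image of $E$ under $I-\sum_{i\in H}\Pi_i$.

First fix a subspace $E$ of dimension at most $R$, with orthogonal projector $P$. Put $\zeta=Pe$, $\zeta_i=\langle\zeta,b_i\rangle$ and $\mathcal J=\mathcal J(E)$. Then $\mathcal J=\|\zeta\|^2=\sum_i\zeta_i$. Define
$$\mathcal J_i^-=\mathcal J(E^{\{i\}}),\qquad\mathcal J_i^+=\sup_{|\lambda|\le\eta}\mathcal J\big(E+\operatorname{span}\{a_i+\lambda b_i\}\big).$$
Each enlarged space lies in the orthogonal sum of $E^{\{i\}}$ and $\operatorname{span}\{a_i,b_i\}$. Hence
$$\mathcal J_i^+\le\mathcal J_i^-+1.\tag{4.5}$$
Also, $\mathcal J_i^-\ge2\langle e,u\rangle-\|u\|^2$ for every $u\in E^{\{i\}}$. The choice $u=\zeta-\Pi_i\zeta$ gives
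$$\mathcal J_i^-\ge\mathcal J-2\zeta_i.\tag{4.6}$$

Call $i$ *heavy* if $\operatorname{tr}(\Pi_iP)>1/2$. At most $2R$ indices are heavy. If $i$ is not heavy and $o=a_i+\lambda b_i$, then $\|(I-P)o\|^2\ge\|o\|^2/2$. Therefore
$$\mathcal J(E+\operatorname{span}\{o\})=\mathcal J+\frac{(\lambda-\langle\zeta,o\rangle)^2}{\|(I-P)o\|^2}\le\mathcal J+4\eta^2+4\|\Pi_i\zeta\|^2.\tag{4.7}$$
By the Cauchy–Schwarz inequality, the sum of $2\zeta_i$ over the indices that are not heavy is at most $2\mathcal J+2\sqrt{2R\mathcal J}\le3\mathcal J+2R$. Using (4.5) for heavy indices and (4.6)–(4.7) for the others, we get
$$\sum_i(\mathcal J_i^+-\mathcal J_i^-)\le4R+4N\eta^2+7\mathcal J.$$
Summing (4.6) gives $\sum_i\mathcal J_i^-\ge(N-2)\mathcal J\ge N\mathcal J/2$. Thus
$$\frac1N\sum_i\mathcal J_i^+\le\Big(1+\frac{14}N\Big)\frac1N\sum_i\mathcal J_i^-+4\Big(\eta^2+\frac RN\Big).\tag{4.8}$$

Now let $H(k)=\{i_{k+1},\dots,i_K\}$ and $\Psi_k=\mathbb E[\mathcal J(E_k^{H(k)})]$. Apply (4.8) to $E=E_{k-1}^{H(k)}$, which is independent of $i_k$. We have
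$$E_k^{H(k)}\subseteq E+\operatorname{span}\{a_{i_k}+\lambda_kb_{i_k}\},\qquad E^{\{i_k\}}=E_{k-1}^{H(k-1)}.$$
It follows that $\Psi_k\le(1+14/N)\Psi_{k-1}+4(\eta^2+R/N)$. Since $\Psi_0=0$, $\Psi_K=\mathbb E[\mathcal J(E_K)]$ and $4(1+14/N)^K<11$, the proof is complete. $\square$

**Proposition 4.5.** *Let $R\le N$ and $0<\sigma\le c\sqrt N$. The problem defined by (4.4) satisfies Assumption 2.1 with $L=C(1+r)$, $V=C\sigma^2$ and $D=CT$. Every $R$-vector method has $\mathbb E[\mathcal C_{1/2}]\ge cT\sigma^2$ on it.*

*Proof.* Lemma 4.1 gives $\|\nabla\nu_i\|\le C\sigma$ and $\|\nabla^2\nu_i\|\le Cr$. The mean $\bar\nu$ of the $\nu_i$ has the form (4.4) with vectors of norm $N^{-1/2}$. Hence
$$\|\nabla\bar\nu\|\le C\sigma/\sqrt N\le1/2,\qquad|\bar\nu|\le\|y\|+24.$$
With Lemma 4.2, this proves the first claim and shows that Lemma 4.3 applies.

Condition on the history before stage $t$. Let $\kappa=\lfloor c'\sigma^2\rfloor$, where $c'$ is a small absolute constant. We show that $\mathbb P(\tau_t\le\kappa)\le1/2$. We may assume $\kappa\ge1$.

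Generate the rounds from a stream of independent uniform indices, skipping any index already used in the current round. As $\kappa\le N/2$, the first $\kappa$ gradients consume at most $2\kappa$ stream elements in expectation. So they consume more than $K=8\kappa$ elements with probability at most $1/4$.

Put $b_i=b_{i,t}$. Let $E_k$ be the projection of $U$ onto the span of the $a_i$ and $b_i$, taken after $k$ stream elements or at the end of stage $t$, whichever comes first. The weight $c_t$ vanishes in earlier stages, so $E_0\subseteq\operatorname{span}\{a_1,\dots,a_N\}$. By (4.2), the $y$-part of a gradient of stage $t$ equals
$$\sigma a_i-\chi(\|y\|)c_t(7v_t+rb_i),$$
up to multiples of $y$ and of the vectors $v_s$, $b_{i,s}$ with $s<t$. Thus Lemma 4.4 applies with $\eta=r/\sigma$.

The same formula shows that every vector in $U$ satisfies $\langle v_t,y\rangle=(7/r)\langle e,y\rangle$ during the stage. So (4.3) forces $\mathcal J(E_K)>(r/168)^2$ if the stage ends within $K$ stream elements. On the other hand, Lemma 4.4 gives $\mathbb E[\mathcal J(E_K)]\le176\kappa r^2/\sigma^2$. By Markov's inequality, the stage ends this early with probability at most $1/4$ when $c'$ is small.

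Hence $\mathbb E[\tau_t]\ge(\kappa+1)/2\ge c'\sigma^2/2$. Summing over $t$ completes the proof. $\square$

### 4.3. Unlimited storage

A method with a full table could learn all the vectors $a_i$ in (4.4). The second example therefore renews its noise along the chain.

Partition the indices into groups of two, with one group of three if $N$ is odd. Give the members of each group the coefficients $\omega_i$ equal to $1,-1$, or to $1,1,-2$. Take noise vectors $a_{g,s}$ for each group $g$ and each $s\le T+Q$. Let $\psi$ be smooth and compactly supported, with $\psi(u)=u$ for $|u|\le48$. For $i$ in group $g$, set
$$\nu_i=\omega_i\sum_{s=1}^{T+Q}w_s\ell_s^2\,\psi\Big(\frac{\langle a_{g,s},y\rangle}{\ell_s}\Big),\qquad w_s=(1-\gamma_s)\prod_{\substack{s'<s\\ s'\equiv s\ (\mathrm{mod}\ Q)}}\gamma_{s'}.\tag{4.9}$$
The coefficients in each group sum to zero, so $f_N=F$.

**Proposition 4.6.** *Let $N\ge2$. The problem defined by (4.9) satisfies Assumption 2.1 with $L=C$, $V=CQ^{3/2}$ and $D=CT$. For every $R$, every $R$-vector method has*
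$$\mathbb E[\mathcal C_{1/2}]\ge cT\min\{\sqrt N,Q^{3/2}\}.$$

*Proof.* Split (4.9) according to the residue of $s$ modulo $Q$. Within a residue class, $\ell_s$ has a constant value $\ell$. By Lemma 4.1, the sum over that class has gradient norm at most $C\ell$ and Hessian norm at most $C$. Different classes involve disjoint coordinates. The first claim now follows from (4.1) and Lemma 4.2.

Fix a stage $t$. Define the *age* of a group $g$ as $\alpha_g=\min\{Q,t-t'\}$, where $t'<t$ is the last earlier stage in which $g$ was drawn. Put $\alpha_g=Q$ if there is no such stage. Let $\theta=10^{-5}$. We claim that stage $t$ cannot end while its draws belong to distinct groups and these groups satisfy
$$\sum_g\alpha_g^{-3/2}\le\theta.\tag{4.10}$$

Write the $y$-part of each gradient as a multiple of $y$ plus the remaining vector $\beta$ in (4.2). By induction, the $y$-parts of $U$ lie in the span of these vectors $\beta$.

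Consider a draw of stage $t$, from group $g$, with $\langle\beta,v_t\rangle\ne0$. Then $c_t>0$ and $\|y\|<48$. The $\alpha_g$ consecutive integers $t+Q-\alpha_g,\dots,t+Q-1$ include an $s$ with $\gcd(s,Q)>\alpha_g/2$. For this $s$ we have $\ell_s^2\ge(\alpha_g/2)^{3/2}$. Since $t\le s<t+Q$, we also have $w_s\ge c_t$. Hence
$$\Big|\frac{\langle\beta,v_t\rangle}{\langle\beta,a_{g,s}\rangle}\Big|\le\frac7{\ell_s}.$$
No vector $\beta$ from an earlier stage involves $a_{g,s}$. Indeed, such a draw from $g$ occurred in a stage $t'\le s-Q$, where $\gamma_{s-Q}=0$.

Summing over these draws, define
$$\zeta=v_t-\sum\frac{\langle\beta,v_t\rangle}{\langle\beta,a_{g,s}\rangle}\,a_{g,s}.$$
The groups are distinct, so $\zeta$ is orthogonal to every $\beta$ obtained so far. By (4.10),
$$\|v_t-\zeta\|^2\le49\cdot2^{3/2}\theta<24^{-2}.$$
Thus $\langle v_t,y\rangle=\langle v_t-\zeta,y\rangle\le\|y\|/24$ on $U$. This excludes (4.3) and proves the claim.

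Let $\kappa=\lfloor c'\min\{\sqrt N,Q^{3/2}\}\rfloor$, with $c'$ small. Each of the first $\kappa$ draws after the start of stage $t$ falls in any given group with conditional probability at most $6/N$. At most $\tau_{t'}$ groups were last drawn in stage $t'$. A union bound for repeated groups and Markov's inequality for (4.10) give
$$\mathbb P(\tau_t\le\kappa)\le\frac{3\kappa^2}N+\frac\kappa\theta\Big(Q^{-3/2}+\frac6N\sum_{t'<t}\frac{\mathbb E[\tau_{t'}]}{(t-t')^{3/2}}\Big).$$
Put $\Sigma=\sum_{t\le T}\mathbb E[\tau_t]$. Since $\sum_{j\ge1}j^{-3/2}\le3$, for small $c'$ we obtain
$$\sum_{t\le T}\mathbb P(\tau_t\le\kappa)\le\frac T2+\frac{18\kappa\Sigma}{\theta N}.$$
Consequently
$$\Sigma\ge(\kappa+1)\Big(\frac T2-\frac{18\kappa\Sigma}{\theta N}\Big)\ge\frac{(\kappa+1)T}2-\Sigma.$$
So $\Sigma\ge(\kappa+1)T/4$, as required. $\square$

### 4.4. The lower complexity bound

*Proof of Theorem 2.3 i).* Suppose that a problem satisfies Assumption 2.1 with constants $L_0,V_0,D_0$. The rescaled terms
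$$\frac{4\epsilon^2L_0}L\,\phi_i\Big(\frac{Lx}{2\epsilon L_0}\Big)$$
satisfy it with constants $L$, $4\epsilon^2V_0$ and $4\epsilon^2L_0D_0/L$. This change preserves Definition 2.2 and turns the tolerance $1/2$ into $\epsilon$. We apply it to three problems.

First, let $v,a_1,\dots,a_N$ be orthonormal, let $\sigma^2=S/4$, and take
$$\phi_i(x)=\tfrac12\|x\|^2-\langle v+\sigma a_i,x\rangle.$$
We may take $L_0=D_0=1$ and $V_0=\sigma^2$. A $\frac12$-stationary point has $\langle v,x\rangle\ge1/2$ and $\|x\|\le2$. After $k$ gradients, $U$ lies in the span of at most $k$ of the vectors $v+\sigma a_i$. On that span, $\langle v,x\rangle\le\sqrt k\|x\|/\sigma$. Hence the cost is at least $S/64$.

Second, apply Proposition 4.6 with $T=\lfloor cLD/\epsilon^2\rfloor$ and with the largest power of two $Q$ for which $4\epsilon^2V_0\le V$. The hypothesis on $\epsilon$ ensures that $T\ge1$ and that $Q$ exists. The expected cost is at least
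$$c\min\{S,\sqrt N\}\,LD/\epsilon^2.\tag{4.11}$$

Third, if $R\le N$, apply Proposition 4.5 with $\sigma^2=cS$ and $T=\lfloor cLD/((1+r)\epsilon^2)\rfloor$. If $T\ge1$, the expected cost is at least
$$c\,\frac{\sigma^2}{1+r}\,\frac{LD}{\epsilon^2}\ge c\min\big\{S,\sqrt{NS/R}\big\}\frac{LD}{\epsilon^2}.\tag{4.12}$$
If $T=0$, the right-hand side is $O(S)$ and is covered by the first problem. If $R>N$, it is covered by (4.11).

The largest of the three bounds is at least their average, which proves the theorem. $\square$

## 5. Conclusions

For methods that differentiate uniform subsamples once and combine the results linearly, storage determines how far the sample size (1.1) can be reduced. With bounded storage, as in SIRTR, no reduction in order is possible, even with exact function values. With $R$ stored vectors, the optimal size is $\min\{S,\sqrt{N(1+S/R)}\}$ up to a factor $O(\sqrt\Lambda)$, and up to a constant when $R\le S/\Lambda$.

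Three questions remain open. We do not know whether the factor $\sqrt\Lambda$ is necessary when storage is large. Our lower bound counts vectors and assumes linear combinations, so it does not cover arbitrary algorithms with a bounded number of bits. Finally, Algorithm 3.1 uses a fixed radius and needs $L$ and $V$. Its estimates are accurate conditionally on the start of an epoch, whereas [4] requires accuracy conditionally on the previous iteration. Using them inside SIRTR would therefore need a new analysis.
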